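# The Price of Adaptive Deletions in Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data must a distributed system keep if users may ask for deletion after learning what it has kept? We study this question in the model of Kazemi, Zadimoghaddam and Karbasi (2017). Items are split at random among $m$ machines, each machine sends some items to a central machine, and $k$ items must be chosen after $d$ deletions. Their algorithm obtains a $(0.218-\delta)$-approximation from $O(mk+md\log k)$ items, provided that the deletions do not depend on the random choices. We determine the cost of dropping this assumption, up to a $\log^*$ factor, for $k^{1+\Omega(1)}\le d\le e^{\sqrt k}$. Against an adaptive adversary, every constant-factor approximation needs $\Omega(d+mk\log d/\log^* d)$ items, even for coverage functions and with unlimited computation. Conversely, we give a polynomial-time $(1/2-\delta)$-approximation that keeps $O(d+mk\log(k+d))$ items. Against an oblivious adversary it needs only $O(d+mk)$ items, so the two adversaries require asymptotically different amounts of memory.

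## 1. Introduction

Random partitioning is the standard way to maximize a submodular function over a dataset that is too large for one machine. Each machine sees a representative sample, so an item that looks redundant locally is usually redundant globally. Machines do make mistakes, but a fixed optimal solution loses little from them.

Deletions put this reasoning in doubt. Kazemi et al. (2017), motivated by privacy and fairness, showed that a random partition still gives a constant-factor approximation when $d$ items are deleted later. Their analysis requires an *oblivious* adversary, whose deletions are independent of the partition. A natural deletion request is not of this kind: a user objects because she has found her record in the summary. An *adaptive* adversary can remove the valuable items that were kept and leave those that were dropped by mistake. The optimum then consists entirely of the machines' mistakes.

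In this paper, we show that this effect forces a nearly logarithmic increase in memory, and that a logarithmic increase suffices.

**Our contributions:** For monotone submodular maximization with cardinality constraint $k$, $d$ deletions and $m$ machines, we prove the following.

- **Lower bound.** Every constant-factor approximation against an adaptive adversary needs memory $\Omega\big(d+mk\frac{\log(d/k)}{\log^*(d/k)}\big)$, whenever $d/k$ is sufficiently large and at most $e^{\sqrt k}$. This holds for every $m$.
- **Distributed algorithm.** VOTING-DISTRIBUTED achieves a $(1/2-\delta)$-approximation for all deletion sets simultaneously, with memory $O(d+mk\log(k+d))$. Against an oblivious adversary, memory $O(d+mk)$ suffices.
- **Core-set quality.** With memory $O(d+mk\log(2mk))$, the core-set contains a $(2-\sqrt2-\delta)$-approximate solution after every deletion set.

For example, when $d=m=k^2$, an average of $O(k)$ items per machine suffices against an oblivious adversary. Against an adaptive one, the answer lies between $\Omega(k\log k/\log^*k)$ and $O(k\log k)$. Table 1 summarizes the bounds.

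Table 1: Distributed deletion-robust submodular maximization, for constant $\delta$.

| Result | Adversary | Approx. | Memory |
|---|---|---|---|
| Kazemi et al. (2017) | oblivious | $0.218-\delta$ | $O(mk+md\log k)$ |
| Theorem 2 | oblivious | $1/2-\delta$ | $O(d+mk)$ |
| Theorem 2 | adaptive | $1/2-\delta$ | $O(d+mk\log(k+d))$ |
| Theorem 3 (exhaustive search of the core-set) | adaptive | $0.585-\delta$ | $O(d+mk\log(2mk))$ |
| Theorem 1 (lower bound) | adaptive | any constant | $\Omega\big(d+mk\frac{\log(d/k)}{\log^*(d/k)}\big)$ |

## 2. Related Work

Indyk et al. (2014) showed that small composable core-sets cannot give a constant approximation under arbitrary partitions. Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015) overcame this with random partitions. Without deletions, Mirrokni and Zadimoghaddam obtained core-sets of quality about $2-\sqrt2$ and an efficient $0.545$-approximation. They also showed that sending $k'<k$ items per machine limits the ratio to $O(\sqrt{k'/k})$.

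On a single machine, Mirzasoleiman et al. (2017) handled adaptive deletions with $\tilde O(kd)$ items, and Mitrović et al. (2017) obtained a constant factor with $\tilde O(k+d)$ items. Feldman et al. (2020) achieved $0.514$ in polynomial time with $O(kd)$ items. For oblivious deletions, Dütting et al. (2022) extended the approach of Kazemi et al. (2017) to matroids, and Zhang et al. (2022) obtained a constant factor with $O(k+d)$ items. This matches the elementary $\Omega(k+d)$ lower bound. We know of no earlier lower bound that separates the two adversaries in the distributed model.

The closest works are Kazemi et al. (2017), whose model we use, and Avdiukhin et al. (2019). The latter give a distributed constant-factor algorithm against adaptive deletions. It copies a common sample to all machines, and its memory bound grows with the square root of the size of the dataset. Here every item goes to one machine, and the core-set size does not depend on the size of the dataset.

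Our algorithm borrows several ideas. Testing whether a machine would have selected an item comes from Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015). We count such items with the sampling argument of Gärtner and Welzl (2001). Keeping $d+1$ disjoint solutions is due to Mirzasoleiman et al. (2017), and the threshold $\mathrm{OPT}/2k$ to Badanidiyuru et al. (2014). Eq. (4) below is a form of the classical convolution with a modular function (Lovász, 1983).

## 3. Problem Definition

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. We write $\Delta_f(e|A)=f(A\cup\{e\})-f(A)$ and
$$\mathrm{OPT}(U)=\max_{S\subseteq U,\ |S|\le k}f(S).$$
In a *coverage instance*, each item has an identifier and a finite set of points, and $f(S)$ counts the points covered by $S$.

A *protocol* assigns each item independently to a uniformly random machine. Machine $i$ receives $V_i$ and sends a subset $C_i\subseteq V_i$. Its choice may depend on $i,k,d,m$, its own items, and a shared random string $\omega$, which includes any private randomness. It can evaluate $f$ on subsets of $V_i$. In the lower bound, it even sees the points covered by each of its items.

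The *core-set* is $C=\bigcup_iC_i$. The *memory* of a protocol is the supremum of $\mathbb E|C|$ over instances.

**Definition 1** *A protocol is $\alpha$-approximate against an oblivious adversary if $\mathbb E[\mathrm{OPT}(C\setminus D)]\ge\alpha\,\mathrm{OPT}(V\setminus D)$ for every instance and every fixed $D$ with $|D|\le d$. It is $\alpha$-approximate against an adaptive adversary if, for every instance,*
$$\mathbb E\left[\min_{|D|\le d}\frac{\mathrm{OPT}(C\setminus D)}{\mathrm{OPT}(V\setminus D)}\right]\ge\alpha,$$
*where $0/0=1$.*

The first notion is the $(\alpha,d)$-robust randomized core-set of Kazemi et al. (2017).

Finally, let $T_0=1$ and $T_{i+1}=e^{T_i}$, and define $\log^*x=\min\{i:T_i\ge x\}$.

## 4. Robustness and Random Partitions

Both of our bounds concern the probability that a machine drops a valuable item. The following example shows how small it must be.

**Example 1** *Suppose that $V$ contains $d$ valuable items among many nearly worthless ones, and that any $k$ valuable items form a good solution. Suppose the machines drop a small fraction $\eta$ of the valuable items at random. An oblivious adversary gains little from this. An adaptive adversary deletes every valuable item in $C$. If $\eta d\ge k$, the optimum is unchanged and the core-set is nearly worthless.*

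Thus the error probability must be about $k/d$ or less. Section 4.1 shows that sending $O(sk)$ items per machine can leave an error probability of roughly $e^{-O(s\log^*s)}$. Section 4.2 achieves $e^{-\Omega(s)}$.

### 4.1 Lower Bound

In our instance, every item covers $r$ points. A small hidden set of points is *common*, and the others are *rare*. Ordinary items cover mostly common points, so they are redundant. Planted items cover only rare points, so they are valuable. A machine can usually recognize a planted item, because few of its other items meet it. Occasionally, however, the points of a planted item are overrepresented on its machine, and the item looks ordinary.

The difficulty is that this disguise must survive every test. Turning the points of an ordinary item into rare points adds a rare point to most of its neighbors. These neighbors must remain possible ordinary items, although ordinary items may contain only a small fraction of rare points. We therefore let the frequency of ordinary items fall like the reciprocal of a tower function as their number of rare points grows. This decay is fast enough to allow $r=O(\log^*(d/k))$, and slow enough to keep the disguise likely.

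**Theorem 1** *For every $\alpha\in(0,1]$ there are $c,L_0>0$ with the following property. Let $m\ge1$, and let $L=\ln(d/k)$ satisfy $L_0\le L\le\sqrt k$. Every protocol that is $\alpha$-approximate against an adaptive adversary on coverage instances has memory at least*
$$c\left(d+\frac{mkL}{\log^*L}\right).$$

**Proof** Set
$$\epsilon=\frac1{\lceil160/\alpha\rceil},\qquad \beta=\frac{\alpha}{400},\qquad a=\frac{1-\epsilon}{\epsilon},$$
$$h=1+\log^*L,\qquad r=\frac h\epsilon,\qquad s=\frac{\beta L}{4ra(1+2\ln a)}.$$
Note that $rs\le L$ and $3h<r$. Throughout, $o(1)$ refers to $L\to\infty$ with $\alpha$ fixed, uniformly in $m$ and $k\ge L^2$. It suffices to show that the memory is at least $\beta(d+mks)/4$.

First consider $d+1$ items that all cover the same single point. Unless $C=V$, the adversary can delete $C$ and make the ratio zero. Hence the memory is at least $\alpha d$, which settles the case $d\ge mks$.

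From now on, assume that $d<mks$ and, for a contradiction, that the memory is at most $\beta mks/2$.

**The instance.** The points form $r$ layers of $k$ points each. A *tuple* is a set with one point from each layer. Each point is rare independently with probability $1-\epsilon$, and common otherwise. Let $R$ be the set of rare points, and call its distribution the *prior*. The *level* of a tuple $x$ is $|x\cap R|$. Define
$$\phi(\ell)=\begin{cases}1&\ell\le2h,\\ 1/T_{\ell-2h}&2h<\ell\le3h,\\ 0&\ell>3h.\end{cases}$$
The definitions of $T_i$ and $h$ give
$$\phi(3h)\le e^{-L},\qquad 0\le\phi(\ell)\ln\frac{\phi(\ell)}{\phi(\ell+1)}\le1\quad\text{for }\ell<3h.\tag{1}$$

A tuple $x$ of level $\ell$ has intensity
$$w_R(x)=\begin{cases}s\,k^{1-r}a^{r-2\ell}\phi(\ell)&\ell<r,\\[2pt] \dfrac{d}{mL^2}\,k^{-r}&\ell=r.\end{cases}$$
Independently for each $x$, the set $V$ contains a Poisson number of items that cover $x$, with mean $mw_R(x)$. Identifiers are independent and uniform in $[0,1]$. Items of level $r$ are *planted*. All other items have level at most $3h$ and are *ordinary*. The guarantees of the protocol also hold on average over this random instance.

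Given $R$, the sets $V_i$ are independent Poisson samples with intensity $w_R$. We denote their law by $\mathcal P_R$. Let $X+z$ denote $X$ together with a new item that covers $z$ and has a fresh identifier. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): for nonnegative $F$ and $X\sim\mathcal P_R$,
$$\mathbb E\sum_{e\in X}F(e,X)=\sum_z w_R(z)\,\mathbb E\,F(z,X+z).\tag{2}$$

The factor $a^{r-2\ell}$ gives weight $a$ to each common point and $1/a$ to each rare point. Under the prior, a point has mean weight one. More precisely, if $N$ counts the rare points among $n$ fixed points, then
$$\mathbb E\big[a^{n-2N}\mathbb 1_{N=\ell}\big]=\Pr[\mathrm{Bin}(n,\epsilon)=\ell].\tag{3}$$

Call a planted item *lost* if its machine does not send it and it is disjoint from all other planted items on that machine. Let $\eta=\frac12e^{-1-L/4}$. For a tuple $z\subseteq R$, call $(i,\omega,R,z)$ *confusing* if $z$ is lost with probability at least $\eta$ when machine $i$ receives $X+z$ with $X\sim\mathcal P_R$.

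**Lemma 1** *Draw $\omega$, a uniform machine $i$ and a uniform tuple $z$. Draw $R^+$ from the prior conditioned on $z\subseteq R^+$. Then $(i,\omega,R^+,z)$ is confusing with probability at least $1-6\beta$.*

**Proof** Let $\Phi=\mathbb E\,\phi(\mathrm{Bin}(r,\epsilon))$. Since $\epsilon r=h$, Markov's inequality gives $\Phi\ge1/2$. Given $z$, draw $R$ with density
$$a^{r-2|z\cap R|}\,\phi(|z\cap R|)/\Phi$$
with respect to the prior. This is a probability density by Eq. (3). The points outside $z$ keep their prior law and are independent of those in $z$. Hence $R^+=R\cup z$ has the law in the statement.

Now draw $X\sim\mathcal P_R$ and give $X+z$ to machine $i$. By Eq. (2), the expected number of ordinary items in $C$ equals $mks\,\Phi\Pr[z\text{ is sent}]$. The memory bound therefore gives $\Pr[z\text{ is sent}]\le\beta$.

We next bound three kinds of items of $X$ that meet $z$. Levels refer to $R$.

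*Planted items.* For any set of rare points, the total intensity of planted tuples that meet $z$ is at most $rd/(mkL^2)\le rs/L^2\le1/L$.

*Ordinary items that share at least two points with $z$.* Condition on which points of $z$ are rare. Each layer then has expected total weight at most $k+a$, and the layers are independent. The expected number of these items is thus at most
$$r^2\,s\,k^{1-r}a^2(k+a)^{r-2}=o(1).$$

*Ordinary items that share exactly one point with $z$, where this point is common.* Call these items *sensitive*. By Eq. (3), the expected number of sensitive items of level $\ell$ is at most
$$rsa\,\phi(\ell)\Pr[\mathrm{Bin}(r-1,\epsilon)=\ell].$$
For $\ell=3h$, this is at most $aLe^{-L}=o(1)$. A sensitive item $x$ of level $\ell<3h$ satisfies
$$\ln\frac{w_R(x)}{w_{R^+}(x)}=2\ln a+\ln\frac{\phi(\ell)}{\phi(\ell+1)}\ge0.$$
Let $\Lambda$ be the sum of these logarithms over the sensitive items of $X$ with level below $3h$. Eq. (1) gives $\mathbb E\Lambda\le rsa(1+2\ln a)=\beta L/4$.

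Let $\mathcal E$ be the event that all of the following hold:

- $z$ is not sent;
- every item of $X$ that meets $z$ is ordinary and shares exactly one point with it;
- no sensitive item has level $3h$;
- $\Lambda\le L/4$.

By the bounds above and Markov's inequality, $\Pr[\mathcal E]\ge1-2\beta-o(1)\ge1-3\beta$. So with probability at least $1-6\beta$ over $(i,\omega,R^+,z)$, the conditional probability of $\mathcal E$ is at least $1/2$. Fix such a quadruple. Also fix a compatible $R$ for which the conditional probability is still at least $1/2$.

We compare $\mathcal P_{R^+}$ with $\mathcal P_R$. Passing from $R$ to $R^+$ increases the intensity only of planted tuples that meet $z$, and these have total intensity at most $1$. On $\mathcal E$, the only items of $X$ whose intensity changes are the sensitive ones. Hence, on $\mathcal E$,
$$\frac{d\mathcal P_{R^+}}{d\mathcal P_R}(X)=\exp\Big(\sum_x\big(w_R(x)-w_{R^+}(x)\big)\Big)\prod_{x\in X}\frac{w_{R^+}(x)}{w_R(x)}\ge e^{-1-L/4}.$$
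The same inputs therefore have probability at least $\eta$ under $\mathcal P_{R^+}$. On these inputs the machine does not send $z$. Moreover, every item of $X$ that meets $z$ has level at most $3h$ with respect to $R^+$. Thus $z$ is lost. ∎

We return to the prior. Call $(\omega,R)$ *typical* if every layer has at most $2\epsilon k$ common points, and at least $7/8$ of the pairs $(i,z)$ with $z\subseteq R$ are confusing.

**Lemma 2** *The pair $(\omega,R)$ is typical with probability at least $1-96\beta-o(1)$.*

**Proof** The first condition fails with probability at most $r/(\epsilon k)=o(1)$, by Chebyshev's inequality.

Let $R_j$ be the set of rare points in layer $j$, and put
$$Z=\prod_{j=1}^r\frac{|R_j|}{(1-\epsilon)k}.$$
Then $\mathbb EZ=1$ and $\mathbb EZ^2=(1+\frac1{ak})^r=1+o(1)$. So $Z\ge1/2$ with probability $1-o(1)$.

In Lemma 1, the law of $R^+$ has density $Z$ with respect to the prior. Given $R^+$, the tuple $z$ is uniform among the tuples inside $R^+$. Let $B(\omega,R)$ be the fraction of pairs that are not confusing. Lemma 1 then says that $\mathbb E[ZB]\le6\beta$. It follows that $\Pr[Z\ge1/2\text{ and }B>1/8]\le96\beta$. ∎

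It remains to show that the lost items cover many points. This needs an argument, because the machines could coordinate their mistakes through $\omega$.

**Lemma 3** *Given a typical $(\omega,R)$, with probability $1-o(1)$ there are at most $k$ lost items that together cover at least $rk/16$ points.*

**Proof** We visit the machines in order and build a set $O$, stopping as soon as $|O|\ge k/8$. When we reach a machine, call a tuple *fresh* if at least half of its points are not yet covered by $O$. We add all fresh lost items of that machine to $O$. They are pairwise disjoint, so there are at most $k$ of them, and each adds at least $r/2$ new points. If $|O|$ reaches $k/8$, its first $\lceil k/8\rceil$ items prove the claim. Let $p$ be the probability that this never happens.

By typicality, at least $m/2$ machines are confusing for at least $3/4$ of the tuples $z\subseteq R$. Every layer has at least $k/2$ rare points. So while $|O|<k/8$, each point of a uniform tuple $z\subseteq R$ is covered with probability at most $1/4$. By Markov's inequality, at least half of these tuples are fresh. On each of the above machines, at least a quarter of the tuples $z\subseteq R$ are therefore both fresh and confusing.

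The total planted intensity on a machine is $\nu\ge2^{-r}d/(mL^2)$. The inputs of the machines are independent given $(\omega,R)$. By Eq. (2), each of the above machines that we visit adds at least $\nu\eta/4$ items in conditional expectation. Every machine is visited with probability at least $p$, and $|O|\le9k/8$ always. Hence
$$\frac{9k}8\ge p\cdot\frac m2\cdot\frac{\nu\eta}4,\qquad\text{so}\qquad p\le18e\,2^rL^2e^{-3L/4}=o(1).\qquad∎$$

The adversary lets $D$ be the set of planted items in $C$. The expected number of planted items in $V$ is at most $d/L^2$, so $|D|\le d$ with probability $1-o(1)$.

Only ordinary items remain in $C\setminus D$. For typical $(\omega,R)$, counting common and rare points separately gives
$$\mathrm{OPT}(C\setminus D)\le2\epsilon rk+3hk=5\epsilon rk.$$
Lost items are not deleted, so on the event of Lemma 3 we have $\mathrm{OPT}(V\setminus D)\ge rk/16$. The ratio in Definition 1 never exceeds one. Its expectation is therefore at most $80\epsilon+96\beta+o(1)<\alpha$, a contradiction. ∎

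This adversary knows the instance and sees $C$. It does not need to see the partition or the random string.

### 4.2 Distributed Algorithm

Each machine splits its data at random into $t$ *cells* and runs a greedy procedure in every cell. The cells then vote on all items of the machine. An item that many cells in the whole system would select is dropped with probability only $e^{-\Omega(t)}$.

To keep the memory additive in $d$, each cell must tolerate $\Omega(k)$ deletions. Plain greedy does not, because one item can carry most of its value. The procedure SELECT first chooses a small set $W$. It then runs greedy on a modified function $g$, under which no remaining item of the cell has a large gain.

Fix $\delta\in(0,1/2)$. In this section, let $\epsilon=\delta/5$, $b=\lfloor\epsilon k\rfloor$ and $k'=k-b$. All ties are broken by one fixed order on the items. SELECT pads its input with $3k$ dummy items, which have zero gain, lose ties to real items and are not stored.

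---
**Algorithm 1:** SELECT$(X)$

1. Start with $W=\emptyset$. Repeat $b$ times: add to $W$ the item $e\in X\setminus W$ with the largest score $\min_{Y\subseteq W}f(Y\cup\{e\})/(|Y|+1)$.
2. Let $\lambda$ be the score of the last item added, or $\lambda=0$ if $b=0$. Define
$$g(Q)=\min_{Y\subseteq W}\big[f(Y\cup Q)+\lambda|W\setminus Y|\big].\tag{4}$$
3. Start with $G_0=\emptyset$. For $\ell=1,\dots,2k$, pick $u_\ell\in X\setminus(W\cup G_{\ell-1})$ maximizing $\Delta_g(u_\ell|G_{\ell-1})$, and set $G_\ell=G_{\ell-1}\cup\{u_\ell\}$.
4. Return $S=W\cup G_{2k}$, in the order of selection.

---

A cell $X$ *accepts* an item $e\in V$ if $e\in\text{SELECT}(X\cup\{e\})$. Otherwise it *rejects* $e$. An item is rejected exactly when it is outside $S$ and loses to the selected item at every step. Hence acceptance can be tested from $e$ and the ordered list $S$ alone.

There are $M=mt$ cells in total. An item is *popular* if at least $4\epsilon M$ cells accept it. Let $P$ be the set of popular items. The central machine receives all the lists, so it can compute $P\cap C$.

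---
**Algorithm 2:** VOTING-CORESET (on machine $i$)

1. Assign each item of $V_i$ independently to one of $t$ cells, uniformly at random.
2. For each of these cells $X_j$, send the list $S_j=\text{SELECT}(X_j)$.
3. Send every item of $V_i$ that is accepted by at least $\epsilon t$ of these cells.

---

A *greedy extension* of a set from a pool repeatedly adds the new pool item with the largest $g$-gain. It stops when the set has $k'$ items or the pool is exhausted.

---
**Algorithm 3:** VOTING-DISTRIBUTED (on the central machine)

1. For every cell $j$, with its own $W$, $g$ and $G_\ell$, and for every $\ell\in\{0,\dots,k'\}$:
   - (a) Compute $d+1$ greedy extensions of $G_\ell$ from the pool $P\cap C$, removing the items added by each one from the pool before computing the next. Call the $d+1$ disjoint sequences of added items *backups*.
   - (b) Choose a backup that is disjoint from $D$.
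   - (c) For every prefix $B$ of this backup, including the empty one, let $T$ be the greedy extension of $G_\ell\cup B$ from $C\setminus D$. Record the candidate $(W\cup T)\setminus D$.
2. Return the candidate with the largest value of $f$.

---

For a parameter $\Gamma\ge1$, we use
$$t=\left\lceil\frac{2d}{\epsilon^3mk}+\frac8\epsilon\ln\frac{3\Gamma}{\epsilon^3}\right\rceil.\tag{5}$$

**Theorem 2** *For all $k,d,m\ge1$, VOTING-CORESET and VOTING-DISTRIBUTED have the following properties.*

- *The memory is $O\big(d/\delta^4+mk\log(\Gamma/\delta)/\delta^2\big)$.*
- *If $\Gamma=(d+1)k^2$, then with probability at least $1-\delta$ the output has value at least $(1/2-\delta)\mathrm{OPT}(V\setminus D)$ for all $D$ with $|D|\le d$ simultaneously.*
- *If $\Gamma=1$, then for every fixed $D$ with $|D|\le d$ the output has expected value at least $(1/2-\delta)\mathrm{OPT}(V\setminus D)$.*
- *The output has at most $k$ items, and the running time is polynomial in $|V|,k,d,m$ and $1/\delta$.*

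**Proof** We begin with the memory and the reliability of the vote.

**Lemma 4** *Each cell accepts at most $3kM$ items of $V$ in expectation, and $\mathbb E|C|\le3kM(1+1/\epsilon)$.*

**Proof** Whether cell $j$ accepts $e$ depends only on $X_j\setminus\{e\}$. It is therefore independent of the location of $e$. Thus
$$\frac1M\sum_{e\in V}\Pr[j\text{ accepts }e]=\mathbb E|S_j\cap V|\le3k.$$
By the same independence, each cell accepts at most $3kM/m=3kt$ items of its own machine in expectation. An item sent in line 3 of Algorithm 2 needs $\epsilon t$ votes. So that line sends at most $3kM/\epsilon$ items in expectation over all machines. Line 2 sends at most $3kM$ items. ∎

We may generate the assignment in two steps. First we distribute the items uniformly among $M$ cells. Then we group the cells into machines by an independent uniform permutation. The set $P$ depends only on the first step.

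**Lemma 5** *Given the contents of the cells, each popular item is missing from $C$ with probability at most $e^{-\epsilon t/4}$.*

**Proof** A popular item $e$ is accepted by at least $4\epsilon M-1\ge3\epsilon M$ cells other than its own. The other $t-1$ cells on its machine are a uniform sample, without replacement, from the other $M-1$ cells. They give $e$ an expected number of votes $\mu\ge3\epsilon(t-1)\ge2\epsilon t$. The Chernoff bound also holds for sampling without replacement (Hoeffding, 1963). It shows that $e$ receives fewer than $\mu/2$ votes with probability at most $e^{-\mu/8}$. ∎

Call cell $j$ *intact* if $|S_j\cap D|\le\epsilon b$. A cell that is not intact contains at least $\max\{1,\epsilon b\}\ge\epsilon^2k/2$ deleted items. The cells are disjoint. By Eq. (5), for every $D$ with $|D|\le d$, at most $\epsilon M$ cells are not intact.

**Lemma 6** *In every cell, $g$ is monotone and submodular, and $g\ge f$. If the cell is intact and $T\cap D\subseteq G_{2k}$, then*
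$$f\big((W\cup T)\setminus D\big)\ge(1-\epsilon)g(T).$$

**Proof** Monotonicity of $g$ and the inequality $g\ge f$ follow from monotonicity of $f$. Let $Y_1,Y_2$ attain the minimum in Eq. (4) for $Q_1,Q_2$. Use $Y_1\cup Y_2$ for $Q_1\cup Q_2$ and $Y_1\cap Y_2$ for $Q_1\cap Q_2$. Submodularity and monotonicity of $f$ then give
$$g(Q_1\cup Q_2)+g(Q_1\cap Q_2)\le g(Q_1)+g(Q_2).$$

If $b=0$, then $g=f$ and $T\cap D=\emptyset$, so the last claim is immediate. Assume $b\ge1$. Scores can only fall as $W$ grows, so every item of $W$ had score at least $\lambda$ when it was chosen. Considering the last chosen item of a set $Y\subseteq W$ gives $f(Y)\ge\lambda|Y|$. In particular, $g(\emptyset)=\lambda b$.

An item $e\in X\setminus W$ had score at most $\lambda$ in the last step. So some $Y\subseteq W$ satisfies $f(Y\cup\{e\})\le\lambda(|Y|+1)$. Hence $g(\{e\})\le\lambda(b+1)$, that is, $\Delta_g(e|\emptyset)\le\lambda$.

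Put $v=f((W\cup T)\setminus D)$. Taking $Y=W\setminus D$ in Eq. (4) gives
$$g(T)\le g(T\setminus D)+\lambda|T\cap D|\le v+\lambda|W\cap D|+\lambda|T\cap D|\le v+\epsilon\lambda b.$$
Also $v\ge f(W\setminus D)\ge(1-\epsilon)\lambda b$. Together these give $g(T)\le v/(1-\epsilon)$. ∎

When $m$ is very large, some popular items may be missing from $C$. The backups take their place. Let $H_j$ be the set of all items that line 1(a) would put in the backups of cell $j$ if its pool were all of $P$. Then $|H_j|\le(d+1)k^2$, and $H_j$ depends only on the contents of the cells.

Call cell $j$ *complete* if $H_j\subseteq C$. In that case the pools $P$ and $P\cap C$ give the same backups, since they differ only in items that are never chosen.

**Lemma 7** *Let cell $j$ be intact, and let $O'\subseteq V\setminus D$ with $|O'|\le k$. Suppose that each item of $O'$ is in $C$, or is rejected by $j$, or is popular with $j$ complete. Then the output has value at least $(1-\epsilon)^2f(O')/2$.*

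**Proof** Let $\tau=f(O')/(2k)$. We build a set $T'$ in three stages:

1. Take the longest prefix $G_\ell$, with $\ell\le k'$, in which every $g$-gain is at least $\tau$.
2. Add the longest such prefix $B$ of the backup chosen for $(j,\ell)$.
3. Add the longest such prefix of the greedy extension of $G_\ell\cup B$ from $C\setminus D$.

The set $T'$ is contained in a set $T$ from line 1(c), and $T\cap D\subseteq G_\ell$.

If $|T'|=k'$, then $g(T')\ge k'\tau\ge(1-\epsilon)f(O')/2$.

Otherwise, every stage ended because its best gain was below $\tau$ or its pool was exhausted. We claim that $\Delta_g(e|T')\le\tau$ for all $e\in O'\setminus T'$.

- An item rejected by $j$ loses to $u_{\ell+1}$, whose gain is below $\tau$.
- An item of $C\setminus D$ was available when the third stage ended.
- In the remaining case, $j$ is complete and $e\in P\setminus C\subseteq P\setminus H_j$. Then $e$ was available throughout the construction of the same backup from the pool $P$, so its gain with respect to $G_\ell\cup B$ is below $\tau$.

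Submodularity proves the claim. Hence $f(O')\le g(O')\le g(T')+k\tau$, which gives $g(T')\ge f(O')/2$.

In both cases, monotonicity of $g$ and Lemma 6 applied to $T$ finish the proof. ∎

We use the following standard fact. If a random set $O'\subseteq O$ contains each item of $O$ with probability at least $q$, then $\mathbb Ef(O')\ge qf(O)$. To see this, order $O$ and bound $f(O')$ from below by the sum, over $O'$, of the marginal gains in that order.

**Adaptive adversary.** Let $\Gamma=(d+1)k^2$. By Lemma 5, a cell is incomplete with probability at most $\Gamma e^{-\epsilon t/4}\le\epsilon^2$. So with probability at least $1-\epsilon$, at most $\epsilon M$ cells are incomplete. This event does not involve $D$.

On this event, take any $D$ with $|D|\le d$ and an optimal solution $O\subseteq V\setminus D$. Define
$$O_j=\{e\in O: e\text{ is popular or }j\text{ rejects }e\}.\tag{6}$$
Every item of $O$ belongs to $O_j$ for at least a $1-4\epsilon$ fraction of the cells. So the average of $f(O_j)$ is at least $(1-4\epsilon)f(O)$. All but $2\epsilon M$ cells are intact and complete, and thus one of those has $f(O_j)\ge(1-6\epsilon)f(O)$. Lemma 7 gives the ratio
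$$(1-\epsilon)^2(1-6\epsilon)/2\ge1/2-\delta.$$

**Oblivious adversary.** Let $\Gamma=1$, and fix $D$ and an optimal $O\subseteq V\setminus D$ in advance. Let $O'_j$ consist of the items of $O$ that are in $C$ or are rejected by $j$. Given the cells, a popular item is in $C$ with probability at least $1-\epsilon$. Any other item is rejected by at least a $1-4\epsilon$ fraction of the cells. So the average of $f(O'_j)$ has expectation at least $(1-4\epsilon)f(O)$. Its maximum over intact cells has expectation at least $(1-5\epsilon)f(O)$, and Lemma 7 applies again.

**Size and time.** Every candidate has at most $b+k'=k$ items. Evaluating $g$ is one submodular minimization, which takes polynomial time (Schrijver, 2000). A score is computed by Newton's method for ratios: given the current ratio $\sigma$, minimize $f(Y\cup\{e\})-\sigma(|Y|+1)$, and update $\sigma$ if the minimum is negative. The size of $Y$ strictly decreases between successive updates, so $O(k)$ minimizations suffice. ∎

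Kazemi et al. (2017) compress their core-set a second time to remove the dependence on $m$, and obtain the ratio $0.109-\delta$. The same step applies here. Running VOTING-CORESET on $C$ with a single machine and multiplying the two guarantees gives the following.

**Corollary 1** *For constant $\delta$, the central machine can compress $C$ to $O(d+k\log(k+d))$ items in expectation. With probability at least $1-2\delta$, it can then find a $(1/4-\delta)$-approximate solution in polynomial time after any $d$ deletions.*

With $\Gamma=mk$, all popular items are likely to be sent. The core-set then attains the constant $2-\sqrt2$ that Mirrokni and Zadimoghaddam (2015) proved without deletions. Unlike Theorem 2, the next result concerns only the existence of a good solution in $C$.

**Theorem 3** *Let $\Gamma=mk$. With probability at least $1-\delta$, every $D$ with $|D|\le d$ satisfies*
$$\mathrm{OPT}(C\setminus D)\ge(2-\sqrt2-\delta)\,\mathrm{OPT}(V\setminus D).$$

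**Proof** Lemma 4 gives $\mathbb E|P|\le kM/\epsilon$. By Lemma 5, Eq. (5) and the inequality $te^{-\epsilon t/8}\le3/\epsilon$,
$$\Pr[P\not\subseteq C]\le\frac{kmt}\epsilon e^{-\epsilon t/4}\le\frac{3km}{\epsilon^2}e^{-\epsilon t/8}\le\epsilon.$$

Assume $P\subseteq C$, and take any $D$ and an optimal $O\subseteq V\setminus D$. With $O_j$ as in Eq. (6), some intact cell has $f(O_j)\ge(1-5\epsilon)f(O)$. By the sampling fact above, some $O'\subseteq O_j$ has $|O'|\le k'$ and $f(O')\ge(1-6\epsilon)f(O)$. Let $K=O'\cap C$ and $q=|O'\setminus C|$. If $q=0$ we are done, so assume $q\ge1$. Cell $j$ rejects every item of $O'\setminus C$.

Let $\mu_\ell=\Delta_g(u_\ell|G_{\ell-1})$ and $\nu_\ell=\Delta_g(u_\ell|K\cup G_{\ell-1})$. Let $T$ consist of $K$ and the $q$ items $u_\ell$ with the largest $\nu_\ell$. Let $\theta\ge0$ be the $q$-th largest of these values. By submodularity,
$$g(T)\ge A:=g(K)+q\theta+\sum_{\ell=1}^{2k}\max\{\nu_\ell-\theta,0\}.$$
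For $0\le n\le2k$, the definition of $A$ gives
$$\sum_{\ell\le n}\mu_\ell\le g(K\cup G_n)=g(K)+\sum_{\ell\le n}\nu_\ell\le A+(n-q)\theta.\tag{7}$$
The rejected items lose to $u_\ell$, so
$$f(O')\le g(K\cup G_{\ell-1})+q\mu_\ell\le A+(\ell-1-q)\theta+q\mu_\ell.$$
Summing over $\ell\le n$ and using Eq. (7), we obtain
$$A\ge\frac nq\big(f(O')-A\big)+\theta\Big(q-\frac{n(n-1)}{2q}\Big).$$

Round $\sqrt2q$ at random to an adjacent integer $n\le2k$ with mean $\sqrt2q$. Then $\mathbb E[n(n-1)]\le2q^2+\frac14-\sqrt2q\le2q^2$. Taking expectations gives $A\ge\sqrt2(f(O')-A)$, that is, $A\ge(2-\sqrt2)f(O')$.

By Lemma 6, the feasible set $(W\cup T)\setminus D$ has value at least $(2-\sqrt2)(1-7\epsilon)f(O)\ge(2-\sqrt2-\delta)f(O)$. ∎

## 5. Conclusion

We studied distributed deletion-robust submodular maximization when the deletions may depend on the core-set. For $k^{1+\Omega(1)}\le d\le e^{\sqrt k}$, every number of machines, and every constant ratio below $1/2$, the optimal memory is $d+mk\log d$ up to a factor $O(\log^*d)$. Against an oblivious adversary, $O(d+mk)$ suffices. The lower bound applies to protocols in which each item reaches one machine and each machine sends one set of items. We have not closed the $\log^*$ gap, and our bounds are further apart when $d$ is close to $k$.

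## References

- D. Avdiukhin, S. Mitrović, G. Yaroslavtsev, S. Zhou. Adversarially robust submodular maximization under knapsack constraints. KDD, 2019. arXiv:1905.02367.
- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: Massive data summarization on the fly. KDD, 2014.
- R. Barbosa, A. Ene, H. Nguyen, J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML, 2015.
- P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, M. Zadimoghaddam. Deletion robust submodular maximization over matroids. ICML, 2022. arXiv:2201.13128.
- M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020. arXiv:2003.13459.
- B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. Discrete & Computational Geometry, 2001.
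- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS, 2014.
- E. Kazemi, M. Zadimoghaddam, A. Karbasi. Deletion-robust submodular maximization at scale. arXiv:1711.07112, 2017.
- G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC, 2015. arXiv:1506.06715.
- B. Mirzasoleiman, A. Karbasi, A. Krause. Deletion-robust submodular maximization: Data summarization with "the right to be forgotten". ICML, 2017.
- S. Mitrović, I. Bogunovic, A. Norouzi-Fard, J. Tarnawski, V. Cevher. Streaming robust submodular maximization: A partitioned thresholding approach. NIPS, 2017.
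- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. Journal of Combinatorial Theory, Series B, 2000.
- G. Zhang, N. Tatti, A. Gionis. Coresets remembered and items forgotten: Submodular maximization with deletions. ICDM, 2022. arXiv:2203.01241.
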